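# How Much Bandwidth Does a Local Bandwidth Need? Level Crossings of Bandlimited Gaussian Signals and Carson's Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask for the least bandwidth $B$ of a zero-mean bandlimited Gaussian signal whose crossing intensity, at every level, equals that of a time-warped stationary Gaussian signal with local mean bandwidth $\nu(t)$. Such a signal exists if and only if $\nu^2$ is bounded and bandlimited. If $\nu^2$ has bandwidth $2W$, then $\max(\Lambda,W)\le B\le(\Lambda^2+CW^2)^{1/2}$, where $C$ is an absolute constant and $\Lambda$ is the supremum of $\nu$ plus the half-Laplacian of $\log\nu$. For bandlimited $\nu$ with only real zeros, Carson's rule is a strict consequence in one direction and asymptotically exact: it is a lower bound for $B$, and the gap vanishes as $\nu$ is scaled up. We also find how much bandwidth is needed for the crossing counts of a single realization to follow a bandlimited local bandwidth, at nonzero levels and when the local bandwidth attains its maximum.**

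## I. Introduction

The local bandwidth of a signal is commonly defined by time warping: a stationary signal is run on a nonuniform clock, and the speed of the clock is the local bandwidth [1]–[3]. Other definitions are compared in [4]. Pawlak, Rzepka and Miśkowicz [1], continuing [5], observed that the speed of the clock is proportional to the intensity of level crossings. They proposed a kernel estimate of it and treated it as a positive bandlimited function.

The warped signal in that model is itself not bandlimited, unless the clock is uniform. See [6] for the deterministic version of this issue. It is therefore unclear what the local bandwidth says about bandwidth in the ordinary sense. Can a strictly bandlimited signal have the same crossing intensities, and how large must its bandwidth be?

Two partial answers are classical. Bernstein's inequality shows that the bandwidth is at least the peak of the local mean bandwidth. Carson's rule [7] for frequency modulation suggests adding the bandwidth of the modulating function, but it describes only where most of the power lies. We know of no earlier statement of the question, and of no earlier result giving a strictly bandlimited solution for a general local bandwidth.

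In this paper we characterize the solvable cases and find the least bandwidth, up to an error that vanishes in the asymptotic regime of [1]. The lower bound is an application of the Bernstein inequality with an entire majorant due to Levin [8]. The main contribution is the matching construction. It is exact at all times and uniform over all local bandwidths, including those with zeros. Its tools are spectral factorization, de Branges spaces [9], and the $\bar\partial$ extension method of Hörmander and of Berenstein and Taylor [10]. From [1] we use only the model and the intensity formula.

Section II formulates the problem, Section III states the results, and Section IV contains the proofs. We write $z=t+iv$, $f^*(z)=\overline{f(\bar z)}$ and $\|f\|=\sup_{\mathbb R}|f|$. The class $BL(\sigma)$ consists of the entire functions with $|f(z)|\le\text{const}\cdot e^{\sigma|v|}$, that is, the bounded functions with spectrum in $[-\sigma,\sigma]$. Its members that are nonnegative on $\mathbb R$ form $BL_+(\sigma)$. The bandwidth of $f$ is the least such $\sigma$.

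## II. Nonstationary Signals: Local Bandwidth and True Bandwidth

Let $Z$ be a smooth stationary Gaussian process with mean zero, variance one and mean bandwidth $\gamma=(\operatorname{Var}Z')^{1/2}>0$. Let $X(t)=Z(\theta(t))$, where $\theta'=\Omega\ge0$ is the local bandwidth. By [1], the intensity of crossings of the level $u$ is

$$\lambda_u(t)=\frac{\nu(t)}{\pi}e^{-u^2/2},\qquad \nu=\gamma\Omega. \tag{1}$$

We call $\nu$ the local mean bandwidth. It is assumed to be continuous and not identically zero.

A zero-mean process $Y$ is *bandlimited to* $\sigma$ if its covariance $K$ is bounded and $K(\cdot,t)\in BL(\sigma)$ for every $t$. Then $\mathbb E[Y(\cdot)\xi]\in BL(\sigma)$ for every square integrable $\xi$. Hence $Y$ extends to an entire $L^2$-valued function that obeys the same growth bound and Bernstein's inequality. If $Y$ is Gaussian, it has analytic trajectories.

For nonconstant $\Omega\in BL_+(W_0)$, the process $X$ is not bandlimited. Indeed, let $\mu$ be the symmetric spectral measure of $Z$. Bandlimitation would give $\int e^{-2\omega\operatorname{Im}\theta(z)}d\mu(\omega)\le e^{2\sigma|v|}$. Then $|\operatorname{Im}\theta(z)|=O(1+|z|)$, so the entire function $\theta$ would be affine.

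We say that a zero-mean bandlimited Gaussian process *matches* $\nu$ if its crossing intensity is (1) for all $u$ and $t$. Define

$$B(\nu)=\inf\{\sigma:\ \text{some process bandlimited to }\sigma\text{ matches }\nu\}.$$

**Lemma 1.** A zero-mean bandlimited Gaussian process $Y$ matches $\nu$ if and only if

$$\operatorname{Var}Y(t)=1,\qquad \operatorname{Var}Y'(t)=\nu^2(t),\qquad t\in\mathbb R. \tag{2}$$

*Proof.* Put $a^2=\operatorname{Var}Y$ and $s^2=\operatorname{Var}Y'-a'^2$, and let $\xi$ be standard normal. Where $a>0$, the Rice formula [11, Ch. 3] gives the intensity

$$\frac{e^{-u^2/2a^2}}{\sqrt{2\pi}\,a}\,\mathbb E\,|ua'/a+s\xi|.$$

Thus (2) implies (1). Conversely, if (1) holds, letting $u\to\infty$ shows that $a=1$ wherever $a\nu>0$. By analyticity $a\equiv1$, and then $s=\nu$. ∎

When $\nu^2$ is entire, the same argument shows that matching on an observation interval $[0,T]$ is equivalent to matching on $\mathbb R$.

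## III. The Least Bandwidth for a Given Crossing Intensity

### A. The Main Result

Suppose that $\nu^2$ has finite bandwidth $2W$. At points where $\nu(t)>0$ define

$$\psi(t)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\log\nu(t)-\log\nu(s)}{(t-s)^2}\,ds
=W-\sum_k\frac{y_k}{(t-x_k)^2+y_k^2}. \tag{3}$$

The sum runs over the zeros $x_k+iy_k$ of $\nu^2$ with $y_k>0$, counted with multiplicity. The equality is explained in Section IV-A. The function $\psi$ is the half-Laplacian of $\log\nu$, known in modulation theory as the instantaneous frequency of the minimum-phase signal with envelope $\nu$ [12]. It does not depend on $\gamma$. Put

$$\Lambda=\sup_{t:\ \nu(t)>0}\,[\nu(t)+\psi(t)].$$

We shall see that

$$\|\nu\|\le\Lambda\le\|\nu\|+W. \tag{4}$$

**Theorem 1.** We have $B(\nu)<\infty$ if and only if $\nu^2\in BL_+(\sigma)$ for some $\sigma$. If $\nu^2$ has bandwidth $2W$, then

$$\max(\Lambda,W)\le B(\nu)\le\sqrt{\Lambda^2+CW^2}, \tag{5}$$

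where $C$ is an absolute constant.

Thus $B(\nu)=\Lambda+O(W^2/\Lambda)$. The correction $\psi$ is nonlocal: at a peak of $\nu$, it charges for every dip of $\nu$, however distant.

### B. Bandlimited Local Bandwidth and Carson's Rule

In the regime of [1], the function $\Omega$ is fixed and $\gamma\to\infty$.

**Corollary 1.** Let $\Omega\ge0$ be a nonzero bounded function of bandwidth $W_0$, and put $M=\|\Omega\|$.

(a) For every $\gamma>0$,
$$B(\gamma\Omega)\le\gamma M+W_0+\frac{CW_0^2}{\gamma M+W_0}.$$

(b) If all zeros of $\Omega$ in $\mathbb C$ are real, then $B(\gamma\Omega)\ge\gamma M+W_0$ for every $\gamma>0$.

(c) If $\Omega$ is periodic or vanishes at infinity, then
$$\lim_{\gamma\to\infty}[B(\gamma\Omega)-\gamma M]=\max_{t:\ \Omega(t)=M}\ \frac1\pi\int_{\mathbb R}\frac{\log(M/\Omega(s))}{(t-s)^2}\,ds.$$

*Proof.* Part (a) follows from (4) and (5). In (b), formula (3) gives $\psi\equiv W_0$. For (c), note that $\Lambda-\gamma M=\sup[\psi-\gamma(M-\Omega)]$. Since $\psi$ is continuous and bounded above, this tends to the maximum of $\psi$ over the maximizers of $\Omega$. ∎

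The quantity $\gamma M+W_0$ is the upper band edge given by Carson's rule.

**Example 1.** The kernel $\Omega(t)=4\pi\cos^2(t/2)/(\pi^2-t^2)^2$ of [1] has bandwidth one and only real zeros. Taking it as a local bandwidth, we obtain
$$0\le B(\gamma\Omega)-\gamma M-1=O(1/\gamma).$$

**Example 2.** Let $\Omega$ be a sinusoid of frequency $W_0$ oscillating between $m\ge0$ and $M>m$. Then (3) gives $\psi=W_0(1-\sqrt{mM}/\Omega)$, and hence

$$B(\gamma\Omega)=\gamma M+W_0\bigl(1-\sqrt{m/M}\bigr)+O(1/\gamma).$$

Carson's rule therefore overestimates the requirement for large $\gamma$ unless $m=0$. For $m>0$ and small $\gamma$ we have $\Lambda<W_0\le B$, so the term $CW^2$ in (5) cannot be omitted.

### C. Crossing Counts of a Single Realization

Let $N_u^Y(I)$ be the number of crossings of $u$ by $Y$ in $I$, and let $\alpha_u=\gamma e^{-u^2/2}/\pi$. Call a family $(Y_\gamma)$ *consistent at level* $u$ if, for every bounded interval $I$,

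$$N_u^{Y_\gamma}(I)/\alpha_u\to\int_I\Omega\quad\text{in probability as }\gamma\to\infty.$$

This is the property needed by the kernel estimate of [1]. For a continuous kernel and a fixed smoothing parameter, it makes the estimate converge to the smoothed version of $\Omega\mathbf 1_{[0,T]}$. A bounded excess over $\gamma M$ suffices to match the intensities, but not to obtain consistency.

**Theorem 2.** Let $\Omega\in BL_+(W_0)$ be nonzero, put $M=\|\Omega\|$, and let $\sigma_\gamma>0$ be given.

(a) If $\sigma_\gamma-\gamma M\to\infty$, however slowly, then for all large $\gamma$ there are processes $Y_\gamma$ bandlimited to $\sigma_\gamma$ that match $\gamma\Omega$ and form a family consistent at every level.

(b) Suppose that $\Omega$ attains the value $M$ and that $\liminf(\sigma_\gamma-\gamma M)<\infty$. Then no family of processes bandlimited to $\sigma_\gamma$ and matching $\gamma\Omega$ is consistent at any level $u\ne0$.

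## IV. Proofs

Below, $C$ and $c$ denote positive constants that may change from line to line. In Sections IV-A to IV-E they are absolute unless a dependence is stated.

### A. Classical Tools and Notation

We use the following facts from [8], [13], [14].

1. If $f\in BL(\sigma)$, then $|f(z)|\le\|f\|e^{\sigma|v|}$ and $\|f'\|\le\sigma\|f\|$.
2. (Akhiezer's factorization.) Every nonzero $q\in BL_+(2W)$ equals $\Phi\Phi^*$ for some $\Phi\in BL(W)$ such that $\Psi=e^{iWz}\Phi$ is outer in the upper half-plane $\mathbb C_+$.
3. (Smirnov's theorem.) Let $r\in\{2,\infty\}$, let $f\in H^r(\mathbb C_+)$, and let $\Psi$ be bounded and outer. If $f/\Psi\in L^r(\mathbb R)$, then $f/\Psi\in H^r(\mathbb C_+)$.

In fact 2, the Hadamard product of $\Phi$ shows that $|\Phi(t+iv)|$ is nondecreasing in $v\ge0$ and dominates $|\Phi(t-iv)|$.

For $q=\nu^2$ of bandwidth $2W$, the Poisson formula for $\log|\Psi|$ and the Hadamard product identify the two expressions in (3) with

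$$\psi=\operatorname{Im}(\Psi'/\Psi)=W+\operatorname{Im}(\Phi'/\Phi). \tag{6}$$

Bernstein's inequality for $\Phi$ then gives $W(1-\|\nu\|/\nu)\le\psi\le W$, which proves (4).

For a Hermitian kernel $K$ on $\mathbb R^2$ write

$$[K]=\bigl(K(t,t),\ \partial_1\partial_2K(t,t)\bigr).$$

We write $K\preceq K'$ if $K'-K$ is positive semidefinite. A pair of functions is *$\sigma$-realizable* if it equals $[K]$ for a bounded $K\succeq0$ with $K(\cdot,t)\in BL(\sigma)$ for all $t$. Such pairs form a convex cone, which contains $(|f|^2,|f'|^2)$ for every vector $f$ with components in $BL(\sigma)$. The kernel $\operatorname{Re}K$ is the covariance of a real Gaussian process. By Lemma 1, a matching process bandlimited to $\sigma$ therefore exists exactly when $(1,\nu^2)$ is $\sigma$-realizable.

### B. The Lower Bound

Let $Y$ be bandlimited to $\sigma$ and satisfy (2). Then $\nu^2(z)=\mathbb E[Y'(z)^2]$ belongs to $BL_+(2\sigma)$. This proves the necessity in Theorem 1, and also $\sigma\ge W$.

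Fix $t_0$ with $\nu(t_0)>0$ and put $f(z)=\mathbb E[Y'(z)Y(t_0)]\in BL(\sigma)$. By (2), $f$ is real with $|f|\le\nu$ on $\mathbb R$, and

$$f(t_0)=0,\qquad f'(t_0)=-\nu^2(t_0).$$

Let $A=e^{-i\sigma z}\Psi$. By Smirnov's theorem, $|f/A|\le1$ and $|A^*/A|\le1$ in $\mathbb C_+$. For $0<r<1$, the function

$$S=\frac{A^*-rf}{A-rf}$$

is thus bounded in $\mathbb C_+$ and unimodular on $\mathbb R$. It is an inner function, so its argument is nondecreasing near $t_0$.

Near $t_0$ write $A=\nu e^{-i\varphi}$, so that $\varphi'=\sigma-\psi$. Choose the unimodular constant in $\Psi$ so that $\varphi(t_0)=\pi/2$. Since $\arg S=2\arg(e^{i\varphi}-rf/\nu)$,

$$0\le(\arg S)'(t_0)=2[\sigma-\psi(t_0)-r\nu(t_0)].$$

Letting $r\to1$ and taking the supremum over $t_0$ gives $\sigma\ge\Lambda$. ∎

### C. Bandlimited Approximation near the Zeros

In Lemmas 2–5, $p\in BL_+(2)$ is nonzero, $\|p\|\le1$, and $p=\Phi\Phi^*$ with $e^{iz}\Phi$ outer. No constant depends on $p$. Put

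$$\rho(z)=|\Phi(t+i|v|)|,\qquad D_\tau=\{z:\ \rho(z)e^{\tau|v|}<3\},\quad\tau\ge1.$$

Then $|\Phi|,|\Phi^*|\le\rho\le e^{|v|}$. The open set $D_\tau$ contains $\mathbb R$. With each of its points it contains the vertical segment joining that point to $\mathbb R$, so it is simply connected. It is wide where $p$ is small.

**Lemma 2.** Fix $\tau$ and an integer $N\ge1$. There are $C,c$, depending only on $\tau$ and $N$, with the following property. If $f$ is holomorphic in $D_\tau$, $|f|\le1$ there, and $\kappa\ge C$, then some $F\in BL(\kappa)$ satisfies

$$|F-f|+|F'-f'|\le Ce^{-c\kappa}|\Phi|^N\quad\text{on }\mathbb R.$$

If $f$ is real on $\mathbb R$, then $F$ can be taken real.

*Proof.* Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[5/2,\infty)$. Put $\chi=\chi_0(\rho e^{\tau|v|})$. Then $\chi=1$ for $|v|\le v_0=(\log2)/(\tau+1)$.

In $\mathbb C_+$ we have $\rho e^{\tau v}=|\Phi e^{-i\tau z}|$, the modulus of a function with no zeros there. Hence $\chi$ is smooth and $|\bar\partial\chi|\le Ce^{(\tau+1)|v|}$. On the support of $\bar\partial\chi$ we also have $\rho\ge2e^{-\tau|v|}$.

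Define $\mu_+=f\bar\partial\chi/\Phi^{N+1}$ in the upper half-plane and $\mu_-=f\bar\partial\chi/(\Phi^*)^{N+1}$ in the lower half-plane, each extended by zero. Both vanish for $|v|<v_0$ and are bounded by $Ce^{C|v|}$. With $k=\kappa-N-2$ and area measure $dm$, put

$$w_\pm(z)=\frac1\pi\int\mu_\pm(\zeta)\,e^{\pm ik(\zeta-z)}\,\frac{\sin(\zeta-z)}{\zeta-z}\,\frac{dm(\zeta)}{z-\zeta}.$$

The factor multiplying the Cauchy kernel is entire in $z$ and equals one at $z=\zeta$. Therefore $\bar\partial w_\pm=\mu_\pm$.

We have $|\sin\zeta/\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$ and

$$\sup_z\int\frac{e^{-|\operatorname{Im}\zeta|}\,dm(\zeta)}{|\zeta-z|(1+|\zeta-z|)}<\infty.$$

For large $k$, these bounds give $|w_\pm(z)|\le Ce^{-kv_0}e^{(k+1)|v|}$. Consequently

$$F=\chi f-\Phi^{N+1}w_+-(\Phi^*)^{N+1}w_-$$

is entire and belongs to $BL(\kappa)$.

The functions $w_\pm$ are holomorphic for $|v|<v_0$. Cauchy's estimate on discs of radius $1/k$ gives $|w_\pm'|\le Cke^{-kv_0}$ on $\mathbb R$, and the asserted bound follows. For real $f$, replace $F$ by $(F+F^*)/2$. ∎

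### D. An Exact Construction with a Large Constant

We first obtain a kernel that can absorb small errors exactly.

**Lemma 3.** For $\kappa\ge8$ there is a bounded kernel $K_5\succeq0$, bandlimited to $\kappa+5$, with the following properties.

(i) $[K_5]=(p^2a,p^2b)$, where $a,b\in BL(6)$ are real and $\|a\|,\|b\|\le C\kappa^3$.

(ii) If $r_0,r_1\in BL(2\kappa)$ are real and $|r_0|,|r_1|\le\delta p^8$ on $\mathbb R$, then there is a bounded Hermitian kernel $L$, bandlimited to $\kappa+1$, with $[L]=(r_0,r_1)$ and $\pm L\preceq C\delta\kappa^3K_5$.

*Proof.* For $n\in\{5,8\}$ let $A=\Phi^ne^{-i\kappa z}$. Then $|A^*|<|A|$ in $\mathbb C_+$. The entire functions $f$ with $f/A,f^*/A\in H^2(\mathbb C_+)$, normed by $\|f/A\|_{L^2}$, form a de Branges space [9]. Its reproducing kernel on $\mathbb R^2$ is

$$K_n(s,t)=\frac{A(s)A^*(t)-A^*(s)A(t)}{2\pi i(t-s)}.$$

By Taylor's formula, both entries of $[K_n]$ are fixed linear combinations of products $A^{(j)}(A^*)^{(l)}$ with $j+l\le3$. Each $A^{(j)}$ is $\Phi^{n-3}e^{-i\kappa z}$ times a function in $BL(3)$ of norm at most $C\kappa^j$. Hence both entries are $p^{n-3}$ times real functions in $BL(6)$ of norm at most $C\kappa^3$. In particular, $K_n$ is bounded and bandlimited to $\kappa+n$. This proves (i).

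For (ii), define

$$R_0(t)=\frac12\int_{-1}^1e^{i\omega t}d\omega,\qquad R_1(t)=\frac{15}8\int_{-1}^1(3\omega^2-1)e^{i\omega t}d\omega.$$

For $k\in BL(\kappa)$ put $L_j^k(s,t)=k(s)\overline{k(t)}R_j(s-t)$. Direct differentiation gives

$$[L_0^k]=(|k|^2,\ |k'|^2+|k|^2/3),\qquad[L_1^k]=(0,\ |k|^2),$$

and comparison of the spectral densities gives $\pm L_1^k\preceq8L_0^k$.

Suppose that $|k|^2\le\delta p^n$ on $\mathbb R$. By Smirnov's theorem, multiplication by $k$ maps the Paley–Wiener space of bandwidth one into the above de Branges space, with norm at most $\sqrt\delta$. The Paley–Wiener kernel is $R_0/\pi$, so

$$0\preceq L_0^k\preceq\pi\delta K_n. \tag{7}$$

Factorization gives $r_0=|k_1|^2-|k_2|^2$ with $k_1,k_2\in BL(\kappa)$, where $|k_1|^2=\delta p^8+r_0$ and $|k_2|^2=\delta p^8$. Put $L'=L_0^{k_1}-L_0^{k_2}$. By (7) with $n=5$, we have $\pm L'\preceq C\delta K_5$. By (7) with $n=8$, the second entry of $[L']$ is at most $C\delta\kappa^3p^5$ in absolute value.

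Thus $[L']=(r_0,r_1-r)$ for a real $r\in BL(2\kappa)$ with $|r|\le C\delta\kappa^3p^5$. Factor again to write $r=|k_3|^2-|k_4|^2$ with $|k_3|^2,|k_4|^2\le C\delta\kappa^3p^5$. The kernel $L=L'+L_1^{k_3}-L_1^{k_4}$ has the required properties. ∎

**Lemma 4.** There is an absolute constant $C_0\ge1$ such that $(1,q)$ is $C_0w$-realizable whenever $w>0$, $q\in BL_+(2w)$ and $\|q\|\le w^2$.

*Proof.* The case $q\equiv0$ is trivial. After rescaling time, we may take $w=1$ and $q=p$. Let $a,b$ be as in Lemma 3, and put

$$\varepsilon=c_0\kappa^{-3},\qquad g=1-\varepsilon p^2a,\qquad a_1=2p'a+pa'.$$

Then $g'=-\varepsilon pa_1$.

*Step 1: an exact solution that is not bandlimited.* In $D_8$ we have $|p|\le9e^{-16|v|}$. The functions $pa$, $b$ and $a_1^2$ belong to $BL(16)$. Hence, in $D_8$,

$$|p^2a|+|pb|\le C\kappa^3,\qquad|pa_1^2|\le C\kappa^6.$$

For a small absolute $c_0$, both $g$ and

$$\beta^2=\frac1g\Bigl(1-\varepsilon pb-\frac{\varepsilon^2pa_1^2}{4g}\Bigr)$$

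are therefore within $1/2$ of $1$ in $D_8$. Take their principal square roots, and solve in $D_8$ the linear system

$$U'=\beta\begin{pmatrix}0&\Phi\\-\Phi^*&0\end{pmatrix}U,\qquad U(0)=\binom10.$$

On $\mathbb R$ the matrix is skew-Hermitian, so $|U|=1$ and $|U'|^2=\beta^2p$. Since $\rho\le3e^{-8|v|}$ in $D_8$, Gronwall's inequality on vertical segments gives $|U|\le e^{3/4}$ there.

Thus $f=\sqrt g\,U$ is holomorphic in $D_8$ and bounded by an absolute constant. On $\mathbb R$,

$$|f|^2=1-\varepsilon p^2a,\qquad|f'|^2=\frac{g'^2}{4g}+g\beta^2p=p-\varepsilon p^2b.$$

In other words, $(|f|^2,|f'|^2)+\varepsilon[K_5]=(1,p)$.

*Step 2: approximation and correction.* Apply Lemma 2 with $N=16$ to both components of $f$. We obtain a vector $F$ with components in $BL(\kappa)$ such that

$$r_0=|f|^2-|F|^2,\qquad r_1=|f'|^2-|F'|^2$$

are bounded by $Ce^{-c\kappa}p^8$. By the formulas in Step 1, $r_0$ and $r_1$ extend to functions in $BL(2\kappa)$. Take $L$ from Lemma 3 and put

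$$K(s,t)=\sum_{j=1}^2F_j(s)\overline{F_j(t)}+\varepsilon K_5(s,t)+L(s,t).$$

Then $[K]=(1,p)$. Moreover, $K\succeq0$ as soon as $Ce^{-c\kappa}\kappa^3\le c_0\kappa^{-3}$. This holds for a large absolute $\kappa$, and we take $C_0=\kappa+5$. ∎

### E. The Upper Bound

The sharp construction uses a carrier at the band edge. The next lemma supplies the power that the carrier leaves out, at a small cost in the second entry of the pair.

**Lemma 5.** Let $h\in BL(2)$ be real, and suppose that

$$\tfrac12(1-|\Phi|)^2\le h\le1\ \text{ on }\mathbb R,\qquad|h'(z)|\le C_1\rho(z)e^{|v|}\ \text{ on }\mathbb C.$$

There are $C_2\ge1$, depending only on $C_1$, and $\phi=(\phi_1,\phi_2)$ with components in $BL(C_2)$, such that $|\phi|^2=h$ and $|\phi'|^2\le C_2p$ on $\mathbb R$.

*Proof.* Constants here may depend on $C_1$. Put $g=h+p^2/64$. Then $g\ge2^{-10}$ on $\mathbb R$, and $|g'(z)|\le C\rho(z)e^{3|v|}$.

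Integration along vertical segments gives $|g(z)-g(t)|\le C/(\tau-3)$ in $D_\tau$. For a large fixed $\tau$, the function $\sqrt g$ is therefore holomorphic and bounded in $D_\tau$. Its derivative on $\mathbb R$ is at most $C|\Phi|$ in absolute value. Lemma 2 with $N=4$ and a large fixed $\kappa$ gives a real $F\in BL(\kappa)$ such that

$$h\le F^2\le h+p^2/32,\qquad|F'|\le C|\Phi|\quad\text{on }\mathbb R.$$

Put $\phi_1=(1-p^2)F$. Then $|\phi_1'|\le C|\Phi|$. Since $(1-p^2)^2\le16(1-|\Phi|)^2\le32h$,

$$0\le p^2\Bigl[(2-p^2)h-\frac{(1-p^2)^2}{32}\Bigr]\le h-\phi_1^2\le2p^2.$$

Factorization gives $h-\phi_1^2=|\phi_2|^2$ with $\phi_2\in BL(\kappa+4)$. We have $|\phi_2|\le\sqrt2|\Phi|^2$ and $\|\phi_2''\|\le C$. As $\|\Phi'\|\le1$, Taylor's formula yields, for every $r>0$,

$$r|\phi_2'(t)|\le2\sqrt2\,(|\Phi(t)|+r)^2+Cr^2.$$

Take $r=|\Phi(t)|$, or let $r\to0$ if $\Phi(t)=0$. This gives $|\phi_2'|\le C|\Phi|$. ∎

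*Proof of the upper bound in Theorem 1.* If $W=0$, then $\nu$ is constant and the covariance $\cos\nu(s-t)$ suffices. Otherwise, rescale time so that $W=1$.

If $\Lambda$ is below a given absolute constant, (4) and Lemma 4 prove the claim. We may thus assume that $\Lambda$ exceeds any fixed absolute constant. Define $\sigma>\Lambda$ by

$$\sigma=\Lambda+C_3/\sigma,$$

where the absolute constant $C_3$ is chosen below. Then $\sigma^2\le\Lambda^2+2C_3$, so it suffices to show that $(1,\nu^2)$ is $\sigma$-realizable. Put $\eta=C_3/\sigma^2$. For large $\Lambda$ we have $\eta\le1/4$ and $\sigma\ge3$.

*Step 1: the carrier.* Let $p=\nu^2/\sigma^2=\Phi\Phi^*$, and write $x=|\Phi|=\nu/\sigma\in[0,1]$ on $\mathbb R$. With $\omega=\sigma-1$, define

$$G=\frac\sigma\omega\sum_{j\ge0}(i\omega)^{-j}\Phi^{(j)},\qquad y=e^{-i\omega z}G.$$

By Bernstein's inequality the series converges in $BL(1)$, so $y\in BL(\sigma)$. Moreover,

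$$G'-i\omega G=-i\sigma\Phi. \tag{8}$$

Hence $|y'|=\nu$ on $\mathbb R$. With $P=GG^*$, the pair $(P,\nu^2)$ is $\sigma$-realizable.

*Step 2: the power of the carrier.* Uniformly on $\mathbb R$,

$$G=\Phi+\frac{\Phi-i\Phi'}{\sigma}+O(\sigma^{-2}).$$

By (6), $\operatorname{Im}(\Phi'\overline\Phi)=p(\psi-1)$. Consequently

$$P=x^2(1+2\psi/\sigma)+O(\sigma^{-2}),$$

where $x^2\psi$ is read as zero at zeros of $\nu$. The definition of $\Lambda$ gives $\psi/\sigma\le1-\eta-x$. Since $1-x^2(3-2x)=(1-x)^2(1+2x)$, we get

$$1-P\ge(1-x)^2+2\eta x^2-C\sigma^{-2}.$$

Considering $x\le1/2$ and $x\ge1/2$ separately shows that $\frac12(1-x)^2+2\eta x^2\ge\eta/2$. For large $C_3$ it follows that

$$1-P\ge\tfrac12(1-x)^2+\eta/4. \tag{9}$$

Next, $R=\sigma(G-\Phi)$ belongs to $BL(1)$ and has $\|R\|\le C$. By (8), $P'=i(\Phi^*R-\Phi R^*)$. Thus

$$|P'(z)|\le C_1\rho(z)e^{|v|}, \tag{10}$$

where $C_1$ is absolute and independent of $C_3$.

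*Step 3: completion.* Let $C_2$ correspond to $C_1$ in Lemma 5, and require also that $C_3\ge4C_0^2C_2$. Put

$$\vartheta=C_2/\sigma^2,\qquad\varepsilon=C_0^2\vartheta\le\eta/4,\qquad h=1-\varepsilon-(1-\vartheta)P.$$

By (9) and (10), Lemma 5 applies to $h$ and provides $\phi$. The function

$$q=(C_2p-|\phi'|^2)/\varepsilon$$

belongs to $BL_+(2C_2)$ and satisfies $\|q\|\le\sigma^2/C_0^2$. We may assume $\sigma\ge C_0C_2$. Lemma 4 with $w=\sigma/C_0$ then shows that $(1,q)$ is $\sigma$-realizable. Finally, $\vartheta\nu^2=C_2p$, so

$$(1,\nu^2)=(1-\vartheta)(P,\nu^2)+(|\phi|^2,|\phi'|^2)+\varepsilon(1,q).$$

All three pairs on the right are $\sigma$-realizable. This proves the upper bound, and with it the sufficiency in Theorem 1. ∎

### F. Proof of Theorem 2

*Part (a).* By Theorem 1, there is a bandlimited covariance $K_1$ with $[K_1]=(1,\Omega^2)$. For an integer $n\le\gamma$ and large $\gamma$, there is also a covariance $\widetilde K$ with $[\widetilde K]=(1,(\gamma^2-n)\Omega^2)$ and bandwidth at most $\gamma M+CW_0$. The pointwise product

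$$K=\widetilde K\,K_1^n$$

is a covariance with $[K]=(1,\gamma^2\Omega^2)$. Let $n=n_\gamma\to\infty$ so slowly that the bandwidth of $K$ is at most $\sigma_\gamma$ and is $O(\gamma)$. Let $Y_\gamma$ be the Gaussian process with covariance $K$.

Fix $u$, $I$ and $\varepsilon>0$. Place a grid of step $\varepsilon/\gamma$ in $I$, and let $N'\le N_u^{Y_\gamma}(I)$ count the cells at whose endpoints $Y_\gamma-u$ has opposite signs. Bernstein's inequality shows that the increment over a cell at $t$ has standard deviation

$$r=\varepsilon\Omega(t)+O(\varepsilon^2),$$

uniformly in $\gamma$. The sum and the difference of the two endpoint values are independent. Hence the cell is counted with probability $re^{-u^2/2}/\pi+O(r^2)$. It follows that

$$\limsup_{\gamma\to\infty}\ \mathbb E[N_u^{Y_\gamma}(I)-N']/\alpha_u=O(\varepsilon). \tag{11}$$

The function $K_1$ is real analytic and nonconstant, so $|K_1(s,t)|<1$ for almost every $(s,t)$. Near such a point, $K\to0$ uniformly. The covariance of the indicators of the two cells containing $s$ and $t$ then tends to zero. Indeed, it is a continuous function of a $4\times4$ correlation matrix, and it vanishes when the off-diagonal block is zero.

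Dominated convergence gives $\operatorname{Var}N'=o(\gamma^2)$. Combine this with (11) and let $\varepsilon\to0$. We conclude that $N_u^{Y_\gamma}(I)/\alpha_u\to\int_I\Omega$ in $L^1$.

*Part (b).* Pass to a sequence along which $d=\sigma-\gamma M\le d_0$, where $\sigma=\sigma_\gamma$ and $Y=Y_\gamma$. Let $\Omega(t_*)=M$, and put

$$\xi=Y'(t_*)/(\gamma M),\qquad f(t)=\mathbb E[Y(t)\xi].$$

Then $\xi$ is standard normal, $f\in BL(\sigma)$, $\|f\|\le1$ and $f'(t_*)=\sigma-d$. The Riesz interpolation formula [13, Ch. 11] states that

$$f'(t_*)=\sigma\sum_{k\in\mathbb Z}\frac{(-1)^kf(t_k)}{\pi^2(k+1/2)^2},\qquad t_k=t_*+\frac{(k+1/2)\pi}\sigma.$$

The weights $\pi^{-2}(k+1/2)^{-2}$ sum to one, and $\mathbb E[Y(t_k)-(-1)^k\xi]^2=2[1-(-1)^kf(t_k)]$. With $n=\lfloor\varepsilon\sigma/\pi\rfloor$, we obtain

$$\sum_{k=-n}^{n-1}\mathbb E[Y(t_k)-(-1)^k\xi]^2\le\frac{2\pi^2n^2d}{\sigma}\le2\pi\varepsilon d_0n.$$

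Let $V$ count the indices in this sum for which $|Y(t_k)-(-1)^k\xi|\ge1$. Put

$$c_u=(1-e^{-u^2/2})/2>0,\qquad\pi_u=\mathbb P(|\xi|>|u|+1).$$

By Markov's inequality, we can fix $\varepsilon>0$ so that $\mathbb P(V>c_un)\le\pi_u/2$.

On the event $|\xi|>|u|+1$, the level $u$ is crossed between any two consecutive nodes not counted by $V$. For $I=[t_*-\varepsilon,t_*+\varepsilon]$, it follows that

$$N_u^Y(I)\ge2n(1-c_u)-1$$

with probability at least $\pi_u/2$. On the other hand,

$$\alpha_u\int_I\Omega\le2(n+1)e^{-u^2/2}=2(n+1)(1-2c_u).$$

Since $n\to\infty$, the family is not consistent at level $u$. ∎

## V. Concluding remarks

The crossing intensities of a time-warped Gaussian signal can be reproduced by a strictly bandlimited Gaussian signal exactly when the squared local bandwidth is bounded and bandlimited. The bandwidth required is $\sup(\nu+\psi)$, up to the remainder in (5). The matching concerns intensities at all levels, and we do not claim that the two crossing processes have the same law.

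We have not optimized the constant in (5), and Theorem 2(b) leaves the zero level open. For random fields, the analogue of (2) asks for a bandlimited map into a sphere that induces a prescribed metric. The least bandwidth of such a map is a natural next question.
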